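# A Direct Proof of the Fudenberg–Takahashi Theorem on Stochastic Fictitious Play

Claude

*Autonomous unpublished manuscript*

## Abstract

Fudenberg and Takahashi study stochastic fictitious play among randomly matched agents who see only their own matches. They give conditions under which beliefs become homogeneous and approach an internally chain-transitive set of the representative-agent dynamic, and they rule out convergence to its linearly unstable rest points. We prove these conclusions for all of their matching models at once, without using the theorems of stochastic approximation. Homogeneity and chain-transitivity come from a single averaging identity. Nonconvergence comes from coupling two copies of the process, and needs no invariant manifold.

# 1 Introduction

Suppose that the members of a finite population are repeatedly paired to play a game, and that each plays a smoothed best response to the record of his own past partners. The agents have different records and so hold different beliefs. Yet the usual theory of stochastic fictitious play ("SFP"), as in Fudenberg and Kreps [1993] and Benaïm and Hirsch [1999], has one belief for each player role. Do the predictions of this "unitary" theory survive when information is local?

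Fudenberg and Takahashi [2008], henceforth "FT," show that they do. Their main result has two parts. First, beliefs merge, and their limit set is internally chain-transitive for the unitary dynamic. With a single population, this assumes that the agents face similar enough distributions of partners. Second, beliefs do not converge to a linearly unstable rest point of that dynamic.

FT's proof writes each matching model as a stochastic approximation algorithm, enlarging the state space when clocks are asynchronous. It then shows that the homogeneous states attract the associated differential equation, and applies two general results. One is Benaïm's [1999] limit set theorem, together with the characterization of chain-transitivity by attractors. The other is the nonconvergence theorem of Brandière and Duflo [1996], which holds most of the difficulty.

This paper replaces that apparatus with two observations. The first is that a belief is a sample average, so it is asymptotically equal to the time average of the distributions from which the sample was drawn. Hence long-run disagreement is at most a constant times itself. FT's condition says exactly that the constant is less than one. The same identity gives chain-transitivity, and the rate at which an agent plays cancels out of it.

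The second observation concerns two copies of the process that share their matchings and, as often as possible, their choices. The difference between their counts of past observations can grow at most linearly in time. But while both copies are near an unstable rest point, a large enough difference in an unstable direction is likely to grow faster than linearly. So one copy is likely to leave. Because the copies are compared with each other, we never have to locate the states that the deterministic dynamic attracts to the rest point.

# 2 Preliminaries

## 2.1 Stage Game

Let $S$ be the finite strategy set of a symmetric two-player game, and let $\Sigma\subset\mathbb R^S$ be the simplex of mixed strategies. We identify pure strategies with the vertices of $\Sigma$, and write $|\cdot|$ for the sup-norm.

There is a finite set $\mathcal I$ of agents. Payoffs enter only through the *smoothed best responses* $\overline{BR}_i:\Sigma\to\Sigma$. These are continuously differentiable, and give every strategy probability at least $\varepsilon>0$. (FT assume two continuous derivatives.) Let $K$ be a common Lipschitz constant for them.

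## 2.2 Stochastic Fictitious Play

Agent $i$ starts with a nonzero vector of weights $\kappa_{i,0}\in\mathbb R^S_+$. At the end of period $n$ he has weights $\kappa_{i,n}$, total weight $\bar\kappa_{i,n}=\sum_s\kappa_{i,n}(s)$, and belief $\theta_{i,n}=\kappa_{i,n}/\bar\kappa_{i,n}$. The profile of beliefs $\theta_n$ lies in $X=\Sigma^{\mathcal I}$.

In period $n+1$ a set of disjoint pairs of agents is drawn, independently of the past. It contains $\{i,j\}$ with a fixed probability $p_{ij}$, where $p_{ii}=0$ and $p_i=\sum_jp_{ij}>0$. Each agent $j$ draws a strategy from $\overline{BR}_j(\theta_{j,n})$. Given the past, these draws are independent of each other and of the matching. Each matched agent adds 1 to his weight on his partner's strategy, and the draws of unmatched agents are ignored.

Put $q_{ij}=p_{ij}/p_i$, and define the $K$-Lipschitz map $G:X\to X$ by
$$G_i(\theta)=\sum_j q_{ij}\,\overline{BR}_j(\theta_j).$$
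If $\mathcal F_n$ denotes the history through period $n$, then
$$E(\kappa_{i,n+1}-\kappa_{i,n}\mid\mathcal F_n)=p_i\,G_i(\theta_n).\tag{1}$$
We write $L$ for the set of limit points of $\{\theta_n\}$. It is a random, nonempty, compact set.

## 2.3 Dynamical Systems and Martingales

Since $G$ is a Lipschitz map of the compact convex set $X$ into itself, the equation
$$\dot\theta=G(\theta)-\theta\tag{Hetero}$$
defines a semi-flow $\Phi$ on $X$. Derivatives are taken on the tangent space
$$V=\Big\{z\in(\mathbb R^S)^{\mathcal I}:\ \sum_sz_i(s)=0\text{ for all }i\Big\}.$$
A rest point $\theta^*$ is *linearly unstable* if the Jacobian of the vector field has an eigenvalue with positive real part, that is, if $DG(\theta^*)$ has an eigenvalue with real part above 1.

**Definition 1.** A nonempty compact set $\Lambda$ is *invariant* if $\Phi_t(\Lambda)=\Lambda$ for all $t\ge0$. It is *internally chain-transitive* if, in addition, for all $a,b\in\Lambda$ and $\eta,T>0$ there are $k\ge1$, points $x_0,\dots,x_k\in\Lambda$, and times $h_l\ge T$ such that $|x_0-a|<\eta$, $x_k=b$, and $|\Phi_{h_l}(x_l)-x_{l+1}|<\eta$ for $0\le l<k$.

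We use three textbook facts about martingales; see, for example, Durrett [2019].

**Theorem A.**

1. *If $\{d_n\}$ is a uniformly bounded martingale difference sequence, then $(d_1+\dots+d_n)/n\to0$ almost surely.*
2. *If $\{Y_n\}_{n\ge N}$ is a nonnegative supermartingale and $a>0$, then $P(\sup_nY_n\ge a)\le E(Y_N)/a$.*
3. *If $\Gamma\in\sigma(\bigcup_n\mathcal F_n)$, then $P(\Gamma\mid\mathcal F_n)$ converges almost surely to the indicator of $\Gamma$.*

# 3 Long-Run Beliefs with Local Information

## 3.1 Matching in One or Two Populations

FT's models fall into two cases.

**Two Populations.** Each population has $M$ agents, and $q_{ij}=1/M$ whenever $i$ and $j$ are in different populations. Let $H\subset X$ be the set where beliefs agree within each population. The unitary system is
$$\dot\sigma_1=\overline{BR}_{2A}(\sigma_2)-\sigma_1,\qquad\dot\sigma_2=\overline{BR}_{1A}(\sigma_1)-\sigma_2,$$
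where $\overline{BR}_{pA}$ is the average of the smoothed best responses in population $p$. This covers both common and heterogeneous perturbations.

**One Population.** All agents use the same $\overline{BR}$, and the $p_{ij}$ are arbitrary. Let $H$ be the set where all beliefs agree. The unitary system is $\dot\sigma=\overline{BR}(\sigma)-\sigma$. Following FT, put
$$\Delta=\max_{i,j}\sum_k\max(q_{ik}-q_{jk},0).$$
Uniform matching among $M$ agents has $p_i=1$ with synchronous clocks and $p_i=2/M$ with asynchronous clocks. In both cases $\Delta=1/(M-1)$, so $K\Delta<1$ means $M>K+1$.

With either one or two populations, $H$ is compact and convex and $G(H)\subset H$. Thus $\Phi$ restricts to $H$, and $\Phi|_H$ is the unitary system.

## 3.2 Homogeneous Beliefs and Limit Sets

We begin with the averaging identity.

**Lemma 1.** *With probability 1, $\bar\kappa_{i,n}/n\to p_i$ for every $i$, and*
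$$\theta_n=\frac1n\sum_{k<n}G(\theta_k)+o(1).\tag{2}$$

*Proof.* By (1) and Theorem A.1, $\kappa_{i,n}/n=(p_i/n)\sum_{k<n}G_i(\theta_k)+o(1)$. Summing the coordinates gives $\bar\kappa_{i,n}/n=p_i+o(1)$. Divide the first equation by the second. $\square$

The rest of this section is deterministic. The next lemma is the usual limit set argument, which is short here because (2) has already removed the noise.

**Lemma 2.** *If (2) holds, then $L$ is internally chain-transitive for $\Phi$.*

*Proof.* For $t\ge 0$ let $y(t)=e^{-t}\int_0^{e^t}G(\theta_{\lfloor v\rfloor})\,dv\in X$. By (2), $y(t)-\theta_{\lfloor e^t\rfloor}\to0$. Hence, outside a discrete set of times,
$$\dot y(t)=G(\theta_{\lfloor e^t\rfloor})-y(t)=G(y(t))-y(t)+o(1).$$
Let $\pi(t)$ be a point of $L$ nearest to $y(t)$. By compactness $\pi(t)-y(t)\to0$, so the limit points of $\pi(t)$ form the set $L$. Gronwall's inequality, applied to $y(t+h)-\Phi_h(\pi(t))$, now gives for every $T>0$
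$$\sup_{0\le h\le2T}|\pi(t+h)-\Phi_h(\pi(t))|\to0\quad\text{as }t\to\infty.\tag{3}$$
For fixed $h$, the two terms in (3) have limit sets $L$ and $\Phi_h(L)$. So $L$ is invariant.

Given $a,b\in L$ and $\eta,T>0$, choose $t_0$ with $|\pi(t_0)-a|<\eta$, so large that the supremum in (3) is below $\eta/2$ for all $t\ge t_0$. Choose $t'\ge t_0+T$ with $|\pi(t')-b|<\eta/2$. Divide $[t_0,t']$ at points $t_0<\dots<t_k=t'$ into intervals with lengths $h_l\in[T,2T]$. Then $\pi(t_0),\dots,\pi(t_{k-1}),b$ is the required chain. $\square$

**Theorem 1.** *Suppose that there are two populations, or one population with $K\Delta<1$. Then, almost surely, $L$ lies in $H$ and is internally chain-transitive for the unitary system $\Phi|_H$.*

*Proof.* Fix a realization satisfying (2). Definition 1 involves only orbits in $L$, so by Lemma 2 it is enough to show that $L\subset H$.

With two populations, $G_i=G_j$ for $i,j$ in the same population, so (2) gives $\theta_{i,n}-\theta_{j,n}\to0$.

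With one population, let $D(\theta)=\max_{i,j}|\theta_i-\theta_j|$. For each $s$, the numbers $\overline{BR}(\theta_k)(s)$, $k\in\mathcal I$, lie in some interval $[u,u+KD(\theta)]$. Since $\sum_k(q_{ik}-q_{jk})=0$,
$$G_i(\theta)(s)-G_j(\theta)(s)=\sum_k(q_{ik}-q_{jk})\big(\overline{BR}(\theta_k)(s)-u\big)\le K\Delta\,D(\theta).$$
Averaging over time and using (2), we get
$$\limsup_nD(\theta_n)\le K\Delta\,\limsup_nD(\theta_n).$$
As $D\le1$ and $K\Delta<1$, this forces $D(\theta_n)\to0$. $\square$

*Remark 1.* This proves FT's Theorems 1, 4 and 7, and the extension to networks that they obtain from their Lemma 7. Their Theorem 7 also says that $(\bar\kappa_{i,n}+1)/(n+1)\to2/M$, which is contained in our Lemma 1.

# 4 Nonconvergence to Unstable Rest Points

Fix a linearly unstable rest point $\theta^*$ of (Hetero), and let $A=DG(\theta^*)$. We first need a measure of how far a vector points in the unstable directions.

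**Lemma 3.** *There are constants $\lambda>1$ and $c>0$, an inner product on $V$ with norm $\|\cdot\|$, and a nonzero orthogonal projection $z\mapsto z^+$, such that*
$$W(z)=2\|z^+\|-\|z\|$$
*satisfies the following whenever $W(z)>0$ and $\|\xi\|\le W(z)/6$:*
$$\langle\nabla W(z),Az\rangle\ge\lambda W(z)+c\|z\|,\tag{4}$$
$$0<\frac1{W(z+\xi)}\le\frac1{W(z)}-\frac{\langle\nabla W(z),\xi\rangle}{W(z)^2}+\frac{76\|\xi\|^2}{W(z)^3}.\tag{5}$$

The proof uses only linear algebra and Taylor's formula, and is in the Appendix. Note that $W(z)\le\|z\|$ and that $W$ is 3-Lipschitz.

Now take two copies $\kappa,\kappa'$ of the process that have the same total weights and use the same matchings. Define
$$Z_{i,n}=(\kappa_{i,n}-\kappa'_{i,n})/p_i,\qquad\xi_{n+1}=Z_{n+1}-Z_n.$$
Then $Z_n\in V$, the increments satisfy $\|\xi_{n+1}\|\le J$ for a constant $J$, and
$$\theta_{i,n}-\theta'_{i,n}=\frac{np_i}{\bar\kappa_{i,n}}\cdot\frac{Z_{i,n}}n.\tag{6}$$
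Say that a copy is *$\delta$-close* at date $n$ if $|\theta_n-\theta^*|\le\delta$ and $|np_i/\bar\kappa_{i,n}-1|\le\delta$ for all $i$.

The copies can be coupled so that the variance of $\xi_{n+1}$, like its mean, is at most of order $\|Z_n\|/n$. As in a branching process, a head start of fixed size is then enough for the drift to dominate the noise, however late the start occurs.

**Lemma 4.** *There are $\delta,w_0>0$ with the following property. Suppose that at a date $N\ge1$ two copies have the same total weights and $W(Z_N)\ge2w_0$. Then they can be continued jointly so that, with probability at least $1/2$, one of them fails to be $\delta$-close at some date $n\ge N$.*

*Proof.* Use the same matchings in both copies. If an agent's mixed strategies in the two copies are $\sigma$ and $\sigma'$, let him draw $s$ in both with probability $\min(\sigma(s),\sigma'(s))$, and pair the remaining probability in any way. His two draws then differ with probability $\frac12\sum_s|\sigma(s)-\sigma'(s)|$. Do this independently across agents and of the matching, so that each copy follows SFP. Write $E_n$ for expectation given the joint history.

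Suppose that both copies are $\delta$-close at $n$. By (1) and (6),
$$E_n\xi_{n+1}=G(\theta_n)-G(\theta_n')=A_nZ_n/n,$$
where $A_n$ first multiplies component $i$ by $np_i/\bar\kappa_{i,n}$ and then applies the average of $DG$ over the segment from $\theta'_n$ to $\theta_n$. By continuity of $DG$, we can fix $\delta\le1$ so small that $\delta$-closeness implies $\|A_n-A\|\le c/6$. Also, $\xi_{n+1}=0$ unless some agent's two draws differ. By (6) this has probability at most $|\mathcal I||S|K|Z_n|/n$. So, for a constant $C$,
$$E_n\|\xi_{n+1}\|^2\le C\|Z_n\|/n.$$

Set $w_0=\max(6J,\,152C/c)$. Let $\tau$ be the first date $n\ge N$ at which $W(Z_n)<w_0$ or some copy is not $\delta$-close. For $N\le n<\tau$, write $w=W(Z_n)$. Then (4), (5), and $\|\nabla W\|\le3$ give
$$E_n\frac1{W(Z_{n+1})}\le\frac1w-\frac{\lambda w+c\|Z_n\|/2}{nw^2}+\frac{76C\|Z_n\|}{nw^3}\le\Big(1-\frac\lambda n\Big)\frac1w.$$
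Since $(1+1/n)^\lambda(1-\lambda/n)\le1$, the process
$$Y_n=\frac{(n/N)^\lambda}{W(Z_n)},$$
stopped at $\tau$, is a positive supermartingale, with $Y_N\le1/(2w_0)$. By Theorem A.2, it stays below $1/w_0$ with probability at least $1/2$.

On that event $\tau$ is finite, for otherwise $W(Z_n)\le\|Z_n\|=O(n)$ and $\lambda>1$ would give $Y_n\to\infty$. Moreover $Y_\tau<1/w_0$ implies $W(Z_\tau)>w_0$. So some copy is not $\delta$-close at $\tau$. $\square$

It remains to supply the head start, which is possible because every strategy has probability at least $\varepsilon$.

**Theorem 2.** *If $\theta^*$ is a linearly unstable rest point of (Hetero), then $P(\theta_n\to\theta^*)=0$. In particular, with one or two populations and for any value of $K\Delta$, this holds for every linearly unstable rest point $\theta^*\in H$ of the unitary system.*

*Proof.* Take $\delta$ and $w_0$ from Lemma 4. The function $W$ is homogeneous of degree one and positive on a nonempty open set. So there is $z\in V$ such that $W(z)\ge2w_0$ and every $p_iz_i$ has integer coordinates. These coordinates sum to zero, so for some $r$ each $p_iz_i$ is a sum of $r$ differences $s-s'$ of pure strategies, where $s=s'$ is allowed. By Chebyshev's inequality there is $R\ge1$ such that, in any given $R$ consecutive periods, the probability that all agents are matched at least $r$ times is at least $1/2$.

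Fix any history through any date $m$, and start two copies from it. For $R$ periods, give them common matchings and independent strategy draws. Each draw is observed by at most one agent. So whenever all agents are matched at least $r$ times, some outcome of the $2R|\mathcal I|$ draws yields $Z_{m+R}=z$. This event therefore has probability at least $\rho=\varepsilon^{2R|\mathcal I|}/2$. When it occurs, continue as in Lemma 4; otherwise continue the copies independently.

With probability at least $\rho/2$, one of the copies fails to be $\delta$-close at some date after $m$. Each copy has the law of SFP given the fixed history, so under that law such a failure has probability at least $\rho/4$.

Let $\Gamma_k$ be the event that SFP is $\delta$-close at all dates $n\ge k$. We have shown that $P(\Gamma_k\mid\mathcal F_m)\le1-\rho/4$ for all $m\ge k$, so $P(\Gamma_k)=0$ by Theorem A.3. By Lemma 1, almost every realization with $\theta_n\to\theta^*$ lies in some $\Gamma_k$. This proves the first claim.

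For the second, $G(H)\subset H$ implies that the tangent space of $H$ is invariant under $DG(\theta^*)$. So every eigenvalue of the Jacobian of the unitary system is also one for (Hetero). $\square$

*Remark 2.* This proves FT's Theorems 2, 5 and 8. For an asymmetric game between two populations, let each agent's weights be indexed by the other population's strategies. The proofs of Theorems 1 and 2 are otherwise unchanged.

# 5 Concluding Remarks

## 5.1 Related Literature

The theorems and the condition $K\Delta<1$ are due to FT, and we know of no earlier proof other than theirs. Hu, Soh, and Piliouras [2023] obtain homogeneous beliefs in a different model, in which continuum populations observe mean play. Crimaldi, Louis, and Minelli [2020] use stochastic approximation to study synchronization of interacting two-action processes.

The bound on $G_i-G_j$ in Theorem 1 is Dobrushin's [1956] contraction inequality, which FT use in another form to prove their Lemma 7. Lemma 2 is a special case of the limit set theorem of Benaïm and Hirsch [1996] and Benaïm [1999]. Building chains from nearby points of the limit set is a standard device; compare Hirsch, Smith, and Zhao [2001]. The simplification in Section 3 is to apply both arguments directly to (2). This removes the attracting sets, the clock variables, and the separate treatment of each model.

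Nonconvergence theorems go back to Hill, Lane, and Sudderth [1980] for two-color urns. In higher dimensions, Pemantle [1990] and Brandière and Duflo [1996] use an invariant manifold through the rest point, and show that noise drives the process away from it. Raimond and Tarrès [2023] identify inaccuracies in the proof of Brandière and Duflo and establish a corrected statement. That statement requires a Hölder continuous derivative unless every direction is unstable. Our argument needs only a continuous derivative, but it is less general in another respect: it relies on increments drawn from a finite set with Lipschitz probabilities.

Several ingredients of Section 4 are borrowed. Jin et al. [2017], in their study of perturbed gradient descent, use the idea that two runs separated in an unstable direction cannot both stay near a saddle. The passage from a uniform chance of escape to nonconvergence is as in Pemantle [1990]. Lyapunov inner products and unstable cones are classical. What we add is the coupling of the counts and the supermartingale of Lemma 4. Qiu et al. [2026] give a different pathwise approach, which places trapped iterates in Lebesgue null sets. That conclusion does not settle the present problem, where the state takes only finitely many values at each date.

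## 5.2 Conclusion

Both parts of FT's main result follow from the fact that beliefs are normalized counts. Counts obey a law of large numbers, which gives homogeneity and chain-transitivity. They also grow at most linearly, which rules out unstable limits. We have not revisited FT's supplementary results on small perturbations and on cycles (their Theorems 3, 6 and 9).

# Appendix

*Proof of Lemma 3.* Choose $\lambda>1$ below the real part of some eigenvalue of $A$ and equal to the real part of none. Let $B=A-\lambda\,\mathrm{Id}$. Write $z=z^++z^-$ according to the generalized eigenspaces of $B$ with positive and negative real parts. With $|\cdot|_2$ the Euclidean norm, define
$$\|z\|^2=\int_0^\infty\big(|e^{-tB}z^+|_2^2+|e^{tB}z^-|_2^2\big)\,dt.$$
The two subspaces are orthogonal for the associated inner product, and integrating the derivative of each term gives $2\langle z^\pm,Bz^\pm\rangle=\pm|z^\pm|_2^2$. Hence $\langle z,Bz\rangle\le\langle z^+,Bz^+\rangle$, and $\langle z^+,Bz^+\rangle\ge2c\|z^+\|^2$ for some $c>0$.

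If $W(z)>0$, then $\|z\|/2<\|z^+\|\le\|z\|$. So $W$ is smooth near $z$, and
$$\langle\nabla W(z),Bz\rangle=\frac{2\langle z^+,Bz^+\rangle}{\|z^+\|}-\frac{\langle z,Bz\rangle}{\|z\|}\ge\frac{\langle z^+,Bz^+\rangle}{\|z^+\|}\ge c\|z\|.$$
Since $\langle\nabla W(z),z\rangle=W(z)$, this is (4).

The function $\|z^+\|$ is convex, and the Hessian of $\|z\|$ is at most $\mathrm{Id}/\|z\|$. So, where $W>0$, we have $-\nabla^2W\le\mathrm{Id}/W$ as quadratic forms, and
$$\nabla^2\frac1W=\frac{2\,\nabla W\otimes\nabla W}{W^3}-\frac{\nabla^2W}{W^2}\le\frac{19}{W^3}\,\mathrm{Id}.$$
As $W$ is 3-Lipschitz, $W\ge W(z)/2$ on the segment from $z$ to $z+\xi$. Taylor's formula gives (5), with $76=19\cdot8/2$. $\square$
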